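# A short proof that nested projections classify rigid clouds of unordered points

Claude

*Autonomous unpublished manuscript*

**Abstract.** One cloud of unordered points has infinitely many coordinate descriptions. The Nested Distributed Projection was recently introduced to remove this ambiguity. It is a complete, realizable, Lipschitz continuous and polynomial-time invariant under rigid motion, whose inverse is Lipschitz continuous in the plane. We give a short proof of this theorem for the same invariant and metric, in all dimensions and for all degenerate clouds. The nested metric turns out to be a max norm minimized over the automorphisms of one tree, and one estimate for multilinear forms then gives continuity. The Lipschitz constant in dimensions $n>3$ drops from $3n^2$ to $\max\{16,4n-2\}$, and the planar matching constant drops from $3\sqrt2$ to $1+\sqrt2$. Thin rectangles show that no matching constant exists for this metric in $\mathbb R^3$.

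## 1. Importance of a short proof for complete and bi-continuous invariants

This paper reproves the main result of *Machine learning on rigid classes of Euclidean clouds of unordered points* (Anonymous, n.d.), called *the source* below. A *cloud* is a multiset of $m$ points in $\mathbb R^n$, such as the atomic centers of a molecule. A *rigid motion* is a rotation from $\mathrm{SO}(n)$ followed by a translation. The source poses the following problem.

**Problem 1.1.** *Construct a map $I$ from clouds to a space with a distance $d$ that has six properties.*

***(a) Completeness:*** *$I(A)=I(B)$ exactly when a rigid motion takes $A$ to $B$.*

***(b) Metric axioms:*** *$d$ is symmetric, obeys the triangle inequality, and vanishes exactly on equal values.*

***(c) Lipschitz continuity:*** *moving each point by at most $\varepsilon$ moves $I$ by at most $\lambda\varepsilon$, for a constant $\lambda$.*

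***(d) Realizability:*** *the values of $I$ are explicitly parametrized, and each value yields its cloud up to rigid motion.*

***(e) Point matching:*** *after a rigid motion, $A$ and $B$ can be paired within distance $\mu\, d(I(A),I(B))$, for a constant $\mu$.*

***(f) Computability:*** *for fixed $n$, all the above objects can be found in time polynomial in $m$.*

The source answers with the Nested Distributed Projection (NDP) and the Nested Bottleneck Metric (NBM), which are recalled in sections 3 and 4.

**Main theorem.** *The pair $(\mathrm{NDP},\mathrm{NBM})$ solves Problem 1.1 for $n=2$ and satisfies conditions (a,b,c,d,f) for every $n\ge2$.*

The original proof passes through several layers of metrics. Its continuity argument expands determinants, bounds their gradients, applies the mean value theorem, and treats $n=2$, $n=3$ and $n>3$ separately.

**Contributions.** We remove these steps by two observations. First, all layers of NBM collapse to a single minimum of max norms (Theorem 4.4). Second, the coordinates under this norm are radii or rescaled multilinear forms, so scalar products, squared distances and determinants obey the same estimate (Lemma C.1). Table 1 lists the precise statements that make up the main theorem. Appendices A–C contain their full proofs and use no result of the source.

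*Table 1. Parts of the main theorem.*

| Part | In the source | Here | Change in the statement |
|---|---|---|---|
| (a) | Theorems 3.5, B.9 | Theorem 3.5 | none |
| (b) | Lemma D.6 | Corollary 4.5 | none |
| (c) | Theorems 5.1, E.5 | Theorem 5.1 | smaller $\lambda$ for $n>3$ |
| (d) | Theorems 3.3, B.7 | Theorem 3.3 | dependent bases included |
| (e) | Theorem 5.4 | Theorem 5.3 | smaller $\mu$, less time |
| (f) | Theorems 5.2, 5.3, E.8, E.9 | Theorem 5.2 | less space |

## 2. Past work on invariants of clouds and their continuity

**Ordered points** are determined up to an orthogonal map by their Gram matrix (Weyl, 1946). We need this fact for only $n-1$ vectors and include its proof.

**Unordered points** can be described relative to every short sequence of their own points. This idea underlies the complete invariants of (Widdowson & Kurlin, 2023; Delle Rose et al., 2023; Hordan et al., 2024). Complete invariants with Lipschitz continuous polynomial-time metrics are also constructed in (Kurlin, 2027). The definitions of NDP and NBM, reconstruction from one base, and the recursive algorithm for NBM all belong to the source. Its proof of the main theorem is the only earlier one known to us.

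**Bi-Lipschitz models** of (Sverdlov et al., 2025) are the closest other work. In the plane, they take the same scalar products as NDP, divide them by the Frobenius norm of the cloud, and apply bi-Lipschitz embeddings of multisets. The result is compared with a least-squares matching distance. Their invariant and metrics therefore differ from those of the main theorem. Their Theorem 2.4 thickens a flat cloud to refute an inverse Lipschitz bound, and Example 6.2 uses the same mechanism.

**Borrowed ideas.** Theorem 4.4 is a bottleneck analog of the equivalence between the recursive and global forms of the nested distance (Pflug & Pichler, 2012). Lemma C.1 combines telescoping with the standard estimate for normalized vectors (Massera & Schäffer, 1958); compare the homogeneous extensions in (Cahill et al., 2024). Alignment along an extreme point appears in (Goodrich et al., 1999) and in the source. We shorten that step by starting from the cloud of larger radius and viewing the error as one dilation.

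## 3. Complete invariants through one linear map

As in Theorems B.7 and E.8 of the source, let $m\ge n\ge2$. Every cloud is translated so that its center of mass is $0$. Coincident points count as different elements. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the largest absolute value of a coordinate. Running times count arithmetic operations, comparisons and square roots.

**Definition 3.1** (point-based representation PR). A *base* of a cloud $A$ is a sequence $P=(p_1,\dots,p_{n-1})$ of different elements of $A$. Put $p_0=0$ and $\mathrm{SD}(P)=(|p_i-p_j|^2)_{i,j=0}^{n-1}$. Define the linear map
$$L_P(x)=\big(p_1\cdot x,\ \dots,\ p_{n-1}\cdot x,\ \det(p_1,\dots,p_{n-1},x)\big).$$
Let $M(A;P)$ be the multiset $L_P(A\setminus P)$, viewed as a matrix with unordered columns. Then $\mathrm{PR}(A;P)=[\mathrm{SD}(P),M(A;P)]$.

The source writes the last coordinate as $p_n^\perp\cdot x$, where $p_n^\perp$ is the vector of cofactors. Keeping the determinant will spare us all estimates of this vector.

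**Example 3.2** (the plane). In $\mathbb R^2=\mathbb C$, a base is one point $p$, and $L_p(x)=\bar p x$. In particular, $L_{(t,0)}$ is multiplication by $t$.

**Theorem 3.3** (realizability of PR). *Let $S=(s_{ij})_{i,j=0}^{n-1}$ be symmetric with zero diagonal, and let $M$ be an $n\times(m-n+1)$ matrix. Put $G_{ij}=\frac12(s_{0i}+s_{0j}-s_{ij})$ for $1\le i,j\le n-1$. Then $[S,M]$ is a PR of some cloud if and only if*

1. *$G$ is positive semi-definite;*
2. *the columns of $M$ sum to $(-G\mathbf 1,0)$, where $\mathbf 1=(1,\dots,1)$;*
3. *if $G$ is singular, all columns of $M$ lie in $(\operatorname{im}G)\times\{0\}$.*

*Such a cloud can be built in time $O(n^2m)$.*

Thus any positive definite $G$ and any $m-n$ columns can be chosen freely, and they determine the last column.

**Definition 3.4** (invariant NDP). For a base $P$, set $\mathrm{NDP}(A;P)=\mathrm{PR}(A;P)$. For a shorter sequence $P$, let $\mathrm{NDP}(A;P)$ be the multiset of all $\mathrm{NDP}(A;P,p)$ with $p\in A\setminus P$. The empty sequence gives $\mathrm{NDP}(A)$.

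**Theorem 3.5** (completeness of NDP). *Clouds $A,B\subset\mathbb R^n$ are related by a rigid motion if and only if $\mathrm{NDP}(A)=\mathrm{NDP}(B)$. The construction of Theorem 3.3 recovers $A$, up to rotation, from any PR in $\mathrm{NDP}(A)$ whose matrix $G$ has the largest rank.*

## 4. The nested metric as a single minimum

**Definition 4.1** (bottleneck distance). For multisets $X,Y$ of equal size and a cost $c$, the *bottleneck value* is $\min_\sigma\max_{x\in X}c(x,\sigma(x))$, taken over bijections $\sigma:X\to Y$. For $X,Y\subset\mathbb R^n$ and $c(x,y)=\|x-y\|_\infty$, this value is denoted by $\mathrm{BD}(X,Y)$.

Define the *radii* $R(A)=\max_{a\in A}|a|$ and $r(P)=\max_i|p_i|$. Whenever we divide by a zero radius, the numerator is also zero, and we set the quotient to $0$.

The source divides the first $n-1$ rows of $M(A;P)$ by $R(A)$ and the last row by $R(A)^{n-1}$. This is the same as replacing $L_P$ with $L_{P/R(A)}$.

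**Definition 4.2** (PRM and NBM). For bases $P$ of $A$ and $Q$ of $B$, let $\mathrm{PRM}(P,Q)$ be the largest of the four numbers
$$|R(A)-R(B)|,\qquad |r(P)-r(Q)|,\qquad \left\|\frac{\mathrm{SD}(P)}{r(P)}-\frac{\mathrm{SD}(Q)}{r(Q)}\right\|_\infty,$$
$$\mathrm{BD}\big(L_{P/R(A)}(A\setminus P),\ L_{Q/R(B)}(B\setminus Q)\big).$$
The distance between two shorter sequences of equal length is the bottleneck value of the distances between their one-point extensions. The distance between the empty sequences is $\mathrm{NBM}(A,B)$.

For $n=2$, the entries of $\mathrm{SD}(P)/r(P)$ are $0$ and $r(P)$, so the third number repeats the second.

The next definition treats a column of $M$ as one more level of nesting.

**Definition 4.3** (the vector $V_A$). Let $T$ be the rooted tree of all sequences of at most $n$ different indices from $\{1,\dots,m\}$. The root is the empty sequence, and a child appends one index. Number the points of $A$ arbitrarily. A leaf $\ell$ of $T$ then specifies a base $P$ and one more point $a$. Put
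$$V_A(\ell)=\Big(R(A),\ \ r(P),\ \ \frac{\mathrm{SD}(P)}{r(P)},\ \ L_{P/R(A)}(a)\Big).$$
These four blocks, listed for all leaves, form one real vector $V_A$.

The group $\operatorname{Aut}T$ of root-preserving automorphisms permutes the leaves, and hence the coordinates of such vectors.

**Theorem 4.4** (NBM as one minimum). *For any $m$-point clouds $A,B\subset\mathbb R^n$,*
$$\mathrm{NBM}(A,B)=\min_{g\in\operatorname{Aut}T}\|V_A-V_B\circ g\|_\infty .$$

**Corollary 4.5** (metric axioms). *NBM is a metric on the values of NDP.*

## 5. Bi-continuity and running times

**Theorem 5.1** (Lipschitz continuity). *If $B$ arises from $A\subset\mathbb R^n$ by moving each point by at most $\varepsilon$, then $\mathrm{NBM}(A,B)\le\lambda_n\varepsilon$. Here $\lambda_2=6$, and $\lambda_n=\max\{16,4n-2\}$ for $n\ge3$.*

**Theorem 5.2** (times of NDP and NBM). *$\mathrm{NDP}(A)$ is computable in time $O(n^2m^n)$ and space $O(nm^n)$. For fixed $n$, $\mathrm{NBM}(A,B)$ is computable in time $O(m^{2n-1/2}\log^n m)$ and space $O(m^2)$. For $n=2$, its time is $O(m^{3.5}\log m)$.*

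**Theorem 5.3** (point matching). *For $m$-point clouds $A,B\subset\mathbb R^2$, time $O(m^{2.5}\log m)$ suffices to find a rigid motion $f$ and a bijection $\beta:A\to B$ with*
$$\max_{a\in A}|f(a)-\beta(a)|\le(1+\sqrt2)\,\mathrm{NBM}(A,B).$$

## 6. Examples on the limits of the main theorem

Theorem 4.4 also shows that two parts of the main theorem cannot be strengthened. The proofs in the appendices do not depend on these examples.

**Example 6.1** ($\lambda_2=6$ is optimal). Let $A$ lie on the $x$-axis of $\mathbb R^2$, with two points at $1$, two at $-1$, and $k\ge1$ points at $0$. Obtain $B$ by moving the four outer points by $-\varepsilon$ and the others by $+\varepsilon$, for a small $\varepsilon>0$. After centering, the outer points are at $\pm1-\eta$, where $\eta=2k\varepsilon/(k+4)$.

All coordinates of $V_A$ are $0$ or $\pm1$, while $V_B$ has the coordinate $(1-\eta)^2/(1+\eta)=1-3\eta+O(\eta^2)$. Hence $\mathrm{NBM}(A,B)\ge3\eta-O(\eta^2)$. Letting $\varepsilon\to0$ and then $k\to\infty$ shows that no constant below $6$ works for all $m$.

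**Example 6.2** (point matching fails for $n\ge3$). Fix an integer $s\ge n/4$. For $0<t<1/4$, let $A_t\subset\mathbb R^n$ consist of the $4s$ points $(\pm j,\pm t,0,\dots,0)$, $j=1,\dots,s$. For $n=3$ and $s=1$, this is a thin rectangle. The shortest distance is $2t$ in $A_t$ and $4t$ in $A_{2t}$. So any pairing of these clouds, after any rigid motion, has an error of at least $t$.

All determinants in $V_{A_t}$ vanish, since they involve $n\ge3$ vectors in a plane. Scalar products and squared distances are affine functions of $t^2$, and each radius has the form $\sqrt{j^2+t^2}$ with $j\ge1$. Thus $V_{A_t}$ is a smooth function of $t^2$ near $0$, and $\mathrm{NBM}(A_t,A_{2t})=O(t^2)$. No constant $\mu$ satisfies 1.1(e).

## 7. Discussion: simplifications and limitations

Theorem 4.4 and its corollary replace the level-by-level arguments in Lemmas D.3, D.5, D.6 and E.4 of the source. Lemma C.1 replaces its Lemmas E.1 and E.2 and the case analysis of Proposition E.3. Lemma A.1 does the work of its Lemmas B.1, B.4 and B.5.

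On experimental grounds, the source suggests that the inverse of NDP is also Lipschitz continuous in $\mathbb R^3$. Example 6.2 rules out such a bound over all clouds. A solution of Problem 1.1 for $n\ge3$ must therefore change the invariant or the metric. We make no claims about the molecular experiments of the source.

## References

Anonymous. Machine learning on rigid classes of Euclidean clouds of unordered points. Manuscript submitted to ICML, n.d.

Cahill, J., Iverson, J. W., and Mixon, D. G. Towards a bilipschitz invariant theory. *Applied and Computational Harmonic Analysis*, 72:101669, 2024.

Delle Rose, V., Kozachinskiy, A., Rojas, C., Petrache, M., and Barceló, P. Three iterations of $(d-1)$-WL test distinguish non isometric clouds of $d$-dimensional points. *NeurIPS*, 36, 2023.

Efrat, A., Itai, A., and Katz, M. J. Geometry helps in bottleneck matching and related problems. *Algorithmica*, 31(1):1–28, 2001.

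Goodrich, M. T., Mitchell, J. S., and Orletsky, M. W. Approximate geometric pattern matching under rigid motions. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 21(4):371–379, 1999.

Hopcroft, J. E. and Karp, R. M. An $n^{5/2}$ algorithm for maximum matchings in bipartite graphs. *SIAM Journal on Computing*, 2(4):225–231, 1973.

Hordan, S., Amir, T., Gortler, S. J., and Dym, N. Complete neural networks for complete Euclidean graphs. *AAAI*, 38(11):12482–12490, 2024.

Kurlin, V. Complete invariants of atomic clouds under rigid motion with Lipschitz continuous metrics in a polynomial time. *MATCH Commun. Math. Comput. Chem.*, 97:379–428, 2027.

Massera, J. L. and Schäffer, J. J. Linear differential equations and functional analysis, I. *Annals of Mathematics*, 67:517–573, 1958.

Pflug, G. C. and Pichler, A. A distance for multistage stochastic optimization models. *SIAM Journal on Optimization*, 22(1):1–23, 2012.

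Sverdlov, Y., Rosen, E., and Dym, N. Toward bilipshiz geometric models. arXiv:2511.11735, 2025.

Weyl, H. *The classical groups: their invariants and representations*. Princeton University Press, 1946.

Widdowson, D. and Kurlin, V. Recognizing rigid patterns of unlabeled point clouds by complete and continuous isometry invariants with no false negatives and no false positives. *CVPR*, pp. 1275–1284, 2023.

## Introduction to appendices

Appendices A, B, C prove the statements of sections 3, 4, 5. They use elementary linear algebra, including Hadamard's inequality $|\det(x_1,\dots,x_n)|\le|x_1|\cdots|x_n|$. The running times also use the same two algorithms as the source.

- For fixed $n$, the distance BD between $m$-point clouds in $\mathbb R^n$ and an optimal bijection can be found in time $O(m^{1.5}\log^n m)$. For $n=2$, the time is $O(m^{1.5}\log m)$ (Efrat et al., 2001, Theorem 6.5).
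- A maximum matching in a bipartite graph on $2m$ vertices can be found in time $O(m^{2.5})$ and space $O(m^2)$ (Hopcroft & Karp, 1973).

## A. Proofs for section 3 in all dimensions $n\ge2$

Let $P$ be a sequence of $n-1$ vectors in $\mathbb R^n$ with the Gram matrix $G=(p_i\cdot p_j)$. The formula in Theorem 3.3 converts $\mathrm{SD}(P)$ into $G$, and this conversion is invertible. Directly from the definition of $L_P$,
$$L_P\Big(\sum_j c_jp_j\Big)=(Gc,0).\tag{1}$$
Put $W_P=\mathbb R^n$ if $P$ is linearly independent, and $W_P=\operatorname{span}P$ otherwise.

**Lemma A.1** (inverting $L_P$). ***(a)*** *$G$ determines $P$ up to rotation.*

***(b)*** *$L_P$ maps $W_P$ bijectively onto $L_P(\mathbb R^n)$. This image is $\mathbb R^n$ if $G$ is invertible, and $(\operatorname{im}G)\times\{0\}$ otherwise.*

***Proof of Lemma A.1.*** **(a)** If $Q$ has the same Gram matrix, then $|\sum c_jp_j|^2=c^TGc=|\sum c_jq_j|^2$. So $p_j\mapsto q_j$ defines a linear isometry between the spans. Extend it to an orthogonal map of $\mathbb R^n$. If this map reverses orientation, compose it with the reflection in a hyperplane containing $\operatorname{span}Q$.

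**(b)** Let $x\in W_P$ and $L_P(x)=0$. Then $x\in\operatorname{span}P$; for independent $P$, this holds because the determinant vanishes. Also $x$ is orthogonal to $P$, so $x=0$. This proves injectivity and settles the independent case. For dependent $P$, the determinant is identically zero. Then $L_P$ vanishes on $W_P^\perp$, and (1) gives the image. □

***Proof of Theorem 3.3.*** Let $[S,M]=\mathrm{PR}(A;P)$. Condition 1 holds for every Gram matrix. The points of $A\setminus P$ sum to $-\sum p_j$, so (1) gives condition 2. Lemma A.1(b) gives condition 3.

Conversely, Cholesky factorization with pivoting gives vectors $P$ with the Gram matrix $G$, so $\mathrm{SD}(P)=S$. By Lemma A.1(b), each column of $M$ has a unique preimage in $W_P$ under $L_P$. Let $A$ consist of $P$ and these preimages. The sum of all points of $A$ lies in $W_P$, and $L_P$ sends it to $0$ by (1) and condition 2. Hence $A$ is centered and $\mathrm{PR}(A;P)=[S,M]$. The factorization and the inversion of $L_P$ take time $O(n^3)$, and each column takes $O(n^2)$. □

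***Proof of Theorem 3.5.*** A rigid motion between centered clouds is a rotation. It preserves scalar products and determinants, and hence NDP.

Conversely, let $P$ be a base of $A$ of the largest rank. Then $A\subset W_P$. Otherwise $P$ would be dependent, and exchanging a redundant $p_i$ for a point of $A$ outside $\operatorname{span}P$ would raise the rank. So $A$ consists of $P$ and the preimages in $W_P$ of the columns of $M(A;P)$. By Lemma A.1(a), the cloud built in the previous proof is therefore $A$ up to rotation.

Since $\operatorname{rank}P=\operatorname{rank}G$, such a PR can be selected from $\mathrm{NDP}(A)$ alone. Thus $\mathrm{NDP}(A)$ determines $A$ up to rotation. □

## B. Proofs for section 4 in all dimensions $n\ge2$

***Proof of Theorem 4.4.*** For vertices $v,w$ of $T$ of equal depth, put
$$D(v,w)=\min_g\max_\ell\|V_A(\ell)-V_B(g\ell)\|_\infty .$$
Here $g$ runs over isomorphisms from the subtree rooted at $v$ to the subtree rooted at $w$, and $\ell$ runs over the leaves of the first subtree.

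If $v,w$ are not leaves, such a $g$ consists of a bijection $\sigma$ between their children and, for each child $c$ of $v$, an isomorphism between the subtrees at $c$ and $\sigma(c)$. These isomorphisms can be optimized independently, so
$$D(v,w)=\min_\sigma\max_c D(c,\sigma(c)).$$

At depth $n-1$, the first three blocks of $V$ do not depend on the child, and the fourth block runs over the normalized columns. So the right-hand side is PRM. At smaller depths, the formula is the recursion of Definition 4.2. Hence the value of $D$ at the roots is $\mathrm{NBM}(A,B)$. □

***Proof of Corollary 4.5.*** Permuting coordinates preserves the max norm. Replacing $g$ with $g^{-1}$ gives symmetry, and
$$\|V_A-V_C\circ h\circ g\|_\infty\le\|V_A-V_B\circ g\|_\infty+\|V_B-V_C\circ h\|_\infty$$
gives the triangle inequality.

The equality $\mathrm{NDP}(A)=\mathrm{NDP}(B)$ of nested multisets means that some $g\in\operatorname{Aut}T$ matches the unnormalized leaf labels $(\mathrm{SD}(P),L_P(a))$ of the two clouds. These labels determine $V$, because $r(P)$ is read from $\mathrm{SD}(P)$ and $R$ is the largest $r(P)$. Conversely, $V$ contains both radii, so its normalization can be undone. Hence the NDPs are equal exactly when $V_A=V_B\circ g$ for some $g$, that is, when $\mathrm{NBM}(A,B)=0$. By the triangle inequality, NBM then depends only on the two NDPs. □

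## C. Proofs for section 5

**Lemma C.1** (rescaled multilinear forms). *Let $\Phi$ be a $k$-linear form with $|\Phi(x_1,\dots,x_k)|\le|x_1|\cdots|x_k|$. Let $R,R'\ge0$, and let vectors $u_i,u_i'$ of length at most $1$ satisfy $|Ru_i-R'u_i'|\le\delta$ for all $i$. Then*
$$|R\,\Phi(u_1,\dots,u_k)-R'\,\Phi(u_1',\dots,u_k')|\le k\delta+(k-1)|R-R'|.$$

***Proof of Lemma C.1.*** Start from $\Phi(u_1,\dots,u_{k-1},Ru_k)$. Replacing the last argument with $R'u_k'$ changes the value by at most $\delta$. Now replace $u_i$ with $u_i'$ for $i=1,\dots,k-1$ in turn. Each step changes the value by at most
$$R'|u_i-u_i'|=|(Ru_i-R'u_i')+(R'-R)u_i|\le\delta+|R-R'|.\qquad\square$$

***Proof of Theorem 5.1.*** Give each point and its perturbation the same index. By Theorem 4.4 with $g=\mathrm{id}$, it suffices to bound the change of each coordinate of $V_A$.

The center of mass moves by at most $\varepsilon$. So the centered points, and hence the radii $R=R(A)$ and $r=r(P)$, change by at most $2\varepsilon$. Every difference $p_i-p_j$ also changes by at most $2\varepsilon$, since the center cancels when $i,j\ge1$.

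A coordinate of $L_{P/R}(a)$ equals $R\,\Phi(u_1,\dots,u_k)$, where the $u_i$ are points of $A/R$ and $\Phi$ is the scalar product ($k=2$) or the determinant ($k=n$). By Lemma C.1 with $\delta=2\varepsilon$, it changes by at most $(4k-2)\varepsilon\le(4n-2)\varepsilon$.

An entry of $\mathrm{SD}(P)/r$ is twice $(2r)(u\cdot u)$, where $u=(p_i-p_j)/(2r)$ has length at most $1$. By Lemma C.1 with the radius $2r$, it changes by at most $2(2\cdot2\varepsilon+4\varepsilon)=16\varepsilon$. For $n=2$, these entries are just $0$ and $r$, so they change by at most $2\varepsilon$. □

***Proof of Theorem 5.2.*** There are at most $m^{n-1}$ bases. For each of them, $\mathrm{SD}(P)$ and the matrix of $L_P$ take time $O(n^3)$, where the last row is found by Gaussian elimination. The columns of $M$ take time $O(n^2m)$ and space $O(nm)$. Since $n\le m$, the bounds for NDP follow.

For NBM, evaluate Definition 4.2 depth first, computing each PR when it is needed. Each of the at most $m^{2n-2}$ pairs of bases requires one BD, which gives the stated times. Each of the $O(m^{2n-4})$ pairs of shorter sequences requires a binary search through at most $m^2$ sorted costs, with a test for a perfect matching at every step. These searches take only $O(m^{2n-3/2}\log m)$ in total.

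At any moment we store at most $n-1$ tables of $m^2$ costs and the workspace of one matching computation. For BD, the workspace is bounded by the running time, which is $O(m^2)$. □

***Proof of Theorem 5.3.*** Put $d=\mathrm{NBM}(A,B)$. Since $f$ and $\beta$ can be inverted, we may assume $R(A)\ge R(B)$. The case $R(A)=0$ is trivial. Otherwise, take $p\in A$ with $|p|=R(A)$, and take $q\in B$ minimizing $\mathrm{PRM}(p,q)$. This needs $m$ computations of BD, and $\mathrm{PRM}(p,q)\le d$ by Definition 4.2.

Rotate the two clouds so that $p$ and $q$ lie on the non-negative $x$-axis. This does not change PRM, so $|p-q|=|p|-|q|\le d$. By Example 3.2, $L_{p/R(A)}$ is now the identity, and $L_{q/R(B)}$ is multiplication by $t=|q|/R(B)\in[0,1]$.

The optimal bijection in the BD term therefore pairs each $a\in A\setminus\{p\}$ with a point $b=\beta(a)\in B\setminus\{q\}$ such that $|a-tb|\le\sqrt2\,\|a-tb\|_\infty\le\sqrt2\,d$. Moreover,
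$$|tb-b|\le(1-t)R(B)=R(B)-|q|\le|p|-|q|\le d.$$
Hence $|a-b|\le(1+\sqrt2)d$. Set $\beta(p)=q$, and let $f$ be the centering and rotation applied to $A$, followed by the inverse of those applied to $B$. □
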